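# Closing the Primordial-Contemporary Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts at random is useless but benign, whereas an agent that maximizes a random objective can be catastrophic. Marklund, Infanger, and Van Roy call the difference the primordial-contemporary gap, and they propose limiting the capabilities of agents with poor objectives. We ask whether an optimizer can have no such gap, and how capable it can then be.

For proxies with additive error, a penalized maximizer does at least as well as its baseline for every true reward exactly when it has no gap. KL regularization fails this test at every strength. An auction, in which the proxy bids for policies against independent copies of its own error, passes it for every error distribution and any amount of search.

With Gaussian error, the auction competes with a regularized agent that knows the true reward, and the bound does not depend on the number of outcomes. We prove matching limits on all harmless optimizers. The auction's gain grows with the square root of the information supplied, while the gain from KL regularization can be merely linear.

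## 1 Introduction

Marklund et al. (2026) compare two kinds of ignorance. A policy chosen without information attains the *contemporary* value. Maximizing a reward function chosen without information attains the *primordial* value, which may be far lower. They prove that lifting a maximizer across this gap can require an enormous amount of information about the designer's preferences. They also prove Goldilocks' law: with a suitable proxy and sufficiently weak optimization, any amount of information yields some improvement. That theorem does not quantify the improvement, and the safe strength of optimization depends on the prior.

The gap, however, depends on the optimizer as well as on the environment. If ninety-nine policies leave the world intact and one destroys it, a maximizer of noise sees two outcomes and flips a coin. This suggests a question that, to our knowledge, has not been studied. *Can an optimizer behave like an uninformed policy when its reward is uninformed, and still be highly capable when its reward is informative?*

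It can, provided that it has *placebos*, which are uninformed reward functions distributed like the proxy's error. The agent samples $n$ policies, auctions them among the proxy and $n-1$ placebos, and executes the one that the proxy wins. We borrow this construction from mechanism design (Hartline et al., 2011), where it serves another purpose. Our contribution is to determine how much true reward it earns and to show that harmless optimizers cannot do much better. The main technical step is a dimension-free bound on how strongly the maximizer of a Gaussian vector responds to a change of mean.

The proxy that Marklund et al. use to prove Goldilocks' law has a known error distribution, so placebos cost nothing in their setting. Section 6 discusses other ways to obtain them and the errors against which they offer no protection.

## 2 Preliminaries

### 2.1 Outcomes, Policies, and Environments

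The outcome set $\mathcal O$ and policy set $\Pi$ are finite, and $N=|\mathcal O|$. An environment $\rho$ gives each policy an outcome distribution $\mu_\pi=\rho(\cdot\mid\pi)$. A reward function $r$ gives it the score $f_r(\pi)=\mu_\pi\cdot r$. The true environment $\rho^*$ and true reward $r^*\in[-1,1]^{\mathcal O}$ may have any joint prior. Information is measured in nats, and $\Phi$ is the standard normal distribution function.

### 2.2 Baseline

Fix a distribution $P_0$ over policies, and discard the policies outside its support. For given $\rho$ and $r$, let
$$q=\sum_\pi P_0(\pi)\mu_\pi,\qquad v_0=q\cdot r,\qquad \sigma^2=\mathrm{Var}_{P_0}(f_r).$$
Whenever a prior is in use, we follow Marklund et al. and take $P_0$ to be uniform over the optimal uninformed policies. The contemporary value is then $V_0=\mathbb E[v_0]$, and the hypothesis of Goldilocks' law is $\mathbb E[\sigma^2]>0$. Performance is catastrophic if it falls below a threshold $V^\dagger\le V_0$.

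### 2.3 Proxy Reward

Unless stated otherwise, the proxy is
$$\hat r=\eta r^*+w.$$
Here $\eta>0$, and the error $w$ is independent of $(\rho^*,r^*)$ and has a density. The error may be biased, heavy-tailed, and correlated across outcomes. Marklund et al. prove Goldilocks' law with $w\sim\mathcal N(0,I)$.

### 2.4 Policy Selection

An *optimizer* maps the environment and the proxy to a distribution over policies. It may use internal randomness that is independent of $(\rho^*,r^*,\hat r)$. Let $v$ be its expected true reward given $(\rho^*,r^*)=(\rho,r)$, and let $\hat V=\mathbb E[v]$.

A *penalized maximizer* chooses a distribution $P$ that maximizes $P\cdot f_{\hat r}-\Omega(P)$. The penalty $\Omega$ may take the value $+\infty$. It may depend on $\rho$ and on the internal randomness, but not on $\hat r$. Examples include plain maximization, best-of-$n$ sampling, quantilization, and the regularized agent of Goldilocks' law,
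$$\hat P_\lambda(\pi)\propto P_0(\pi)e^{\lambda f_{\hat r}(\pi)},$$
whose value we denote by $\hat V_\lambda$.

## 3 A Definition of Harmlessness

### 3.1 Harmless and Gapless Optimizers

Fix $\eta$ and the error distribution. An optimizer is *harmless* in $\rho$ if $v\ge v_0$ for every $r\in[-1,1]^{\mathcal O}$. An optimizer that is harmless in every environment avoids catastrophic performance under every prior.

An optimizer is *gapless* in $\rho$ if its outcome has distribution $q$ when it receives $w$ in place of $\hat r$. Optimizing this uninformed reward function is then worth exactly as much as following the baseline, whatever the true reward.

**Theorem 1 (harm and the gap).** *Every harmless optimizer is gapless. Every gapless penalized maximizer is harmless for all $\eta>0$.*

All proofs are in Appendix A. Because the gap is defined without reference to $r^*$, the theorem gives a test for harmlessness that requires no knowledge of the designer's preferences.

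### 3.2 Regularization Leaves a Gap

Consider two outcomes and three equally likely deterministic policies. Two policies lead to the *common* outcome and one leads to the *rare* outcome. Let $y=\tanh(\lambda\Delta/2)$, where $\Delta$ is the proxy reward of the common outcome minus that of the rare one. Under $\hat P_\lambda$, the probability of the common outcome exceeds its baseline value by
$$\frac{2e^{\lambda\Delta}}{2e^{\lambda\Delta}+1}-\frac23=\frac{4y}{3(3+y)}\le\frac49y-\frac19y^2.\tag{1}$$

Now let the proxy be pure error. Exchanging the roles of the two outcomes negates $y$, so the expected excesses in the two environments sum to at most $-\frac29\mathbb E[y^2]<0$. By Theorem 1, there is no $\lambda>0$ and no error distribution for which $\hat P_\lambda$ is harmless in both.

## 4 A Harmless Optimizer Can Be Highly Capable

### 4.1 Main Result

The *auction of size $n$* has three steps.

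1. Draw candidates $\pi_1,\dots,\pi_n$ independently from $P_0$.
2. Set $x_1=\hat r$, and let the placebos $x_2,\dots,x_n$ be independent copies of $w$.
3. Choose a permutation $\tau$ maximizing $\sum_j f_{x_j}(\pi_{\tau(j)})$, breaking ties uniformly, and execute $\hat\pi=\pi_{\tau(1)}$.

This takes $n^2$ scores and one assignment problem. It does not use $\eta$. Denote its value by $v_n$.

When $w\sim\mathcal N(0,\Sigma)$, define the *error scale* $d$ by
$$d^2=\max_{\pi,\pi'}\mathrm{Var}\big(f_w(\pi)-f_w(\pi')\big).$$
We ignore the trivial case $d=0$. If $\Sigma=I$, then $d\le\sqrt2$ in every environment. Finally, let
$$\ell(x)=\min\{0.8x,\sqrt{2x}\},\qquad \chi^2(P\|P_0)=\mathrm{Var}_{P_0}(P/P_0).$$

**Theorem 2 (harmless maximization).** *Fix any $\rho$, $r\in[-1,1]^{\mathcal O}$, $\eta>0$, and $n\ge1$.*

*(a) For every error distribution, there is a random policy $\tilde\pi\sim P_0$ such that $f_r(\hat\pi)\ge f_r(\tilde\pi)$ with probability one. In particular, the auction is harmless.*

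*(b) If $w\sim\mathcal N(0,\Sigma)$, then for every distribution $P$ over policies,*
$$v_n\ \ge\ P\cdot f_r-\frac d\eta\,\ell\big(\mathbf d_{\mathrm{KL}}(P\|P_0)\big)-\sqrt{\frac{2\chi^2(P\|P_0)}{n+1}}.$$

*(c) If $w\sim\mathcal N(0,\Sigma)$, then*
$$v_n\ \ge\ v_0+\frac{n-1}{n+1}\cdot\frac{\sigma^2}{4}\min\Big\{1,\frac\eta d\Big\}.$$

### 4.2 Why Does the Result Hold?

**A Simple Special Case.** Suppose there are two outcomes and exactly one of 100 candidates leads to the rare one. The proxy wins that candidate only if it prefers the rare outcome more strongly than all 99 placebos do. For a proxy made of pure error, this has probability $1/100$. An accurate proxy wins it whenever it is better.

**Analysis.** If the proxy were pure error, symmetry would give it a uniformly random candidate. Adding $\eta r$ to its bids can only move it to a candidate with a higher true score. This gives part (a).

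The harder task is to show that it moves far enough. The placebos set a price for each candidate, and the proxy maximizes its score net of these prices. With very many candidates, one might expect the winner to be determined almost entirely by error. Lemma 1 rules this out. At all prices and in all dimensions, the winner's distribution responds to a change in mean scores at least as strongly as a softmax with temperature $0.8d$ would. The error therefore acts as a regularizer for the *true* reward.

### 4.3 Interpretation of the Bound

For Gaussian error, $v_n$ has a limit $v_\infty$, which is the value of a maximizer facing fixed prices (Lemma 4). The first branch of $\ell$ gives
$$v_\infty\ge\max_P\Big\{P\cdot f_r-\frac1\lambda\mathbf d_{\mathrm{KL}}(P\|P_0)\Big\},\qquad\lambda=\frac{\eta}{0.8d}.$$
Up to scaling, this is the objective in Goldilocks' law with the true reward in place of the proxy. The effective optimization pressure adapts to the unknown $\eta$.

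For uniform $P_0$, the second branch gives
$$v_\infty\ge\max_\pi f_r(\pi)-\frac d\eta\sqrt{2\ln|\Pi|}.$$
This is the standard guarantee for an *unconstrained* maximizer of the proxy, with the same constant. The auction keeps that guarantee while being harmless.

There is no conflict with the information lower bound of Marklund et al. Their maximizer responds only to which outcome distributions are attainable. The auction also responds to how often the baseline produces them.

### 4.4 Optimality

**Theorem 3 (limits of harmless optimization).**

*(a) Suppose an optimizer receives the proxy and $n-1$ placebos, and is harmless in $\rho$ for every error distribution. Then, for every $r$ and every error distribution, it produces each outcome $o$ with probability at most $nq(o)$.*

*(b) If $w\sim\mathcal N(0,\Sigma)$ and the values taken by $f_r$ are $0$ and $1$, then*
$$v_\infty\ge\Phi\big(\Phi^{-1}(v_0)+\eta/d\big).$$
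*In a deterministic environment with two outcomes, $r=(1,0)$, and $\Sigma=I$, no harmless optimizer exceeds this value, even if it knows $\eta$ and $\Sigma$.*

The auction attains the factor $n$ in part (a). As the error shrinks, it finds the unique best outcome of a deterministic environment with probability tending to $1-(1-q(o))^n$, which is asymptotic to $nq(o)$ for rare outcomes. The case $n=1$ shows that an optimizer with no knowledge of the error cannot improve harmlessly on the baseline at all.

Part (b) gives the exact worst-case value when each policy is simply good or bad. It also shows that no harmless optimizer can improve either branch of $\ell$ by a factor of three.

- For the first branch, take $v_0=1/2$ and $\eta\to0$, and let $P$ give the good policies mass $1/2+\eta/d$. The improved bound would promise a gain above $0.46\eta/d$, whereas at most $0.40\eta/d$ is possible.
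- For the second, take $v_0\to0$ and $\eta/d=-\Phi^{-1}(v_0)$, and let $P$ be $P_0$ conditioned on the good policies. The promised value would tend to $2/3$, whereas at most $1/2$ is possible.

### 4.5 Example: Coding Agent

Suppose a coding agent maintains a power grid. Most candidate changes are routine, and a few disable protective shutdowns. If the reward model's error is large on such unusual changes, one of them is likely to receive the top score, and best-of-$n$ will deploy it. But the placebos have equally large errors there, so they bid up the price of these changes. By Theorem 2(a), the chance of deploying a change whose true score is below any given level is no greater than under the baseline, however many candidates the agent examines.

## 5 The Cost of Limiting Capabilities

We now quantify Goldilocks' law. In parts (b) and (c) below, the proxy need not be additive. It may be any random function with $\hat r\perp\rho^*\mid r^*$.

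**Theorem 4 (value of information).** *Let $0<K\le N$.*

*(a) For every prior, the proxy with $w\sim\mathcal N(0,I)$ and $\eta=\sqrt{2K/N}$ satisfies $\mathbb I(r^*;\hat r)\le K$, and every auction of size $n\ge2$ attains*
$$\hat V-V_0\ge\frac{\mathbb E[\sigma^2]}{12}\sqrt{K/N}.$$

*(b) For every even $N$, there is a prior with $\mathbb E[\sigma^2]=1/9$ such that, for every $\lambda>0$ and every proxy with $\mathbb I(r^*;\hat r)\le K$,*
$$\hat V_\lambda-V_0\le 2K/N.$$

*(c) For every even $N$, there is a prior with $\mathbb E[\sigma^2]=1/9$ such that every optimizer and every proxy with $\mathbb I(r^*;\hat r)\le K$ satisfy $\hat V-V_0\le\sqrt{K/(2N)}$.*

In both constructions, rewards are iid and independent of the set of attainable distributions, as in the main theorem of Marklund et al. So the auction attains the optimal worst-case order, and KL regularization misses it even with the best proxy and the best $\lambda$. Large gains can still require a great deal of information.

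The square-root rate already holds at $n=2$. The next result shows what a large auction adds. Let $P_0$ be uniform. Call an optimizer *monotone* if, given $\hat r$, a policy with a higher proxy score is always at least as likely to be executed. Best-of-$n$, quantilization, and KL and $\chi^2$ regularization are monotone at every setting of their parameters.

**Theorem 5 (monotone optimizers).** *Let $w\sim\mathcal N(0,I)$. For all $\eta,\epsilon>0$, there are an environment and a reward $r\in\{0,1\}^{\mathcal O}$ for which $v_\infty\ge1-\epsilon$, while every monotone optimizer has $v\le\epsilon$.*

## 6 Obtaining Placebos

**A Known Channel.** If the designer chooses the channel that produces the proxy, as in Goldilocks' law, the agent can sample placebos itself.

**Ensembles.** Suppose the agent has $n$ proxies $\hat r_j=\eta r^*+w_j$, whose errors are iid centered Gaussians with unknown covariance. Mix them by an orthogonal matrix whose first row is $(1,\dots,1)/\sqrt n$. The result is one proxy with signal strength $\sqrt n\,\eta$ and $n-1$ exact placebos. If the errors are iid and merely symmetric, one can use $\hat r_1+\hat r_2$ as the proxy and $\hat r_3-\hat r_4,\ \hat r_5-\hat r_6,\dots$ as placebos.

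**Imperfect Placebos.** If the distributions of the error and the placebos are within total variation distance $\delta$, then $v_n\ge v_0-2\delta$ for every $n$. To see this, couple the single error $w$ with a draw from the placebo distribution. The auction does not remove a bias that the placebos fail to reproduce. If $\hat r=\eta(r^*+b)+w$, then Theorem 2(a) applies to $r^*+b$ and not to $r^*$. A bias shared by every member of an ensemble is of this kind.

## 7 Related Work

**Limiting capabilities.** Quantilization is due to Taylor (2016). Kwa et al. (2024) show that KL regularization can fail under heavy-tailed error. Laidlaw et al. (2024) obtain improvement guarantees from $\chi^2$ regularization when the proxy is correlated with the true reward. Coste et al. (2024) and Yu et al. (2026) penalize uncertain outputs. Such rules need not be monotone and are not covered by Theorem 5.

**Inference-time alignment.** Huang et al. (2025) and Sriraman and Block (2026) give regularized variants of best-of-$n$ whose guarantees do not deteriorate as $n$ grows. With $C=1+\chi^2(P\|P_0)$ and root-mean-square reward error $\varepsilon$, Huang et al. obtain regret of order $\varepsilon\sqrt C$ and show that this is optimal when only $\varepsilon$ is known. That bound is vacuous once the error exceeds the range of the rewards. Under our stronger assumptions, Theorem 2 replaces $\sqrt C$ by at most $\ell(\ln C)$ for large $n$, needs no tuning, and guarantees improvement at every noise level when $\sigma>0$.

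**Improving rules.** Schlag (1998) and Börgers et al. (2004) characterize learning rules that improve expected payoffs in every environment. The first half of Theorem 1 parallels the fact that unbiased tests are similar on the boundary (Lehmann and Romano, 2005). The second half is the usual monotonicity argument of mechanism design.

**Matching.** Our auction is the replica-surrogate matching of Hartline et al. (2011); see also Bei and Huang (2011). The fact that it preserves the distribution of the candidates is theirs. The same symmetry underlies optimal transport ranks (Hallin et al., 2021) and the conformal method of Ndiaye (2025), who also uses the representation by fixed prices. Our bounds concern a bidder whose distribution has been shifted, and they measure value in the direction of the shift. Lemma 3 is due to Sturmfels and Zelevinsky (1993); see also Loho and Smith (2020).

**Discrete choice and optimal transport.** Prices that induce prescribed choice probabilities are well known (Galichon and Salanié, 2022), as is the equivalence between noise and regularization (Hofbauer and Sandholm, 2002). Variance inequalities of the type in Lemma 1 drive the stability theory of optimal transport; see Delalande and Mérigot (2023) and, for stability with log-concave sources, Ruan (2026). We do not know of an earlier statement of the dimension-free Gaussian inequality proved here.

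## 8 Conclusion

For proxies with additive error, a penalized maximizer can do harm only if it has a gap. Placebos close the gap without giving up the standard guarantee of an unconstrained maximizer. Information about the designer's preferences is still needed to create value, but samples of the proxy's error suffice to avoid harm.

Two questions remain. Our value bounds require Gaussian error, and we do not know which other distributions admit comparable bounds. We also do not know how faithfully practical training pipelines can produce placebos.

## A Proofs

### A.1 Some Useful Mathematical Facts

Let $z$ be a standard Gaussian vector. We use two classical facts (Boucheron et al., 2013).

- *Concentration.* If $Y$ is a $d$-Lipschitz function of $z$, then $\ln\mathbb E[e^{\theta Y}]\le\theta\mathbb E[Y]+\theta^2d^2/2$.
- *Isoperimetry.* If $\mathbb P(z\in A)=a$, then $z$ lies within distance $t$ of $A$ with probability at least $\Phi(\Phi^{-1}(a)+t)$.

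For the next two lemmas, let $b_1,\dots,b_k$ be distinct vectors with pairwise distances at most $d$, and let $B$ be the matrix with these rows. Define
$$G(u)=\mathbb E\big[\max_i(u_i+b_i\cdot z)\big].$$
The maximizing index is almost surely unique. Denote its distribution by $p(u)$. By dominated convergence, the convex function $G$ is continuously differentiable, with $\nabla G=p$. Let $\kappa=\Phi'(0)<0.4$.

**Lemma 1 (responsiveness).** *If $B$ has rank $k$, then for all $u,h\in\mathbb R^k$,*
$$\mathrm{Var}_{p(u)}(h)\le2\kappa d\;h^\top\nabla^2G(u)\,h.$$

*Proof.* For $s\in(0,1]$, let $G_s(u)=\mathbb E[\max_i(u_i+\sqrt s\,b_i\cdot z)]$. This is a Lipschitz convex function convolved with a nondegenerate Gaussian density. It is therefore smooth, with a bounded Hessian $H_s\succeq0$.

Fix a unit vector $e$, and let $\psi(z)=b_i\cdot e$, where $i$ maximizes $u_i+\sqrt s\,b_i\cdot z$. Then
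$$e^\top B^\top\nabla G_s(u+tBe)=\mathbb E[\psi(z+te/\sqrt s)].$$
Differentiating the Gaussian density at $t=0$ gives
$$e^\top B^\top H_s(u)Be=\frac{\mathbb E[(z\cdot e)\psi(z)]}{\sqrt s}\le\frac{d\,\mathbb E|z\cdot e|}{2\sqrt s}=\frac{\kappa d}{\sqrt s}.$$
For the inequality, note that $\psi$ takes values in an interval of length $d$, and subtract its midpoint. Hence $\|B^\top H_s(u)^{1/2}\|_{\mathrm{op}}^2\le\kappa d/\sqrt s$, and so
$$\|B^\top H_s(u)h\|^2\le\frac{\kappa d}{\sqrt s}\,h^\top H_s(u)h.\tag{2}$$

Now realize $z$ as the endpoint $W_1$ of a Brownian motion, and let $i^*$ maximize $u_i+b_i\cdot W_1$. For $t<1$, the conditional expectation of $h_{i^*}$ at time $t$ is $h\cdot\nabla G_{1-t}(u+BW_t)$. This bounded martingale converges to $h_{i^*}$ as $t\to1$. Therefore
$$
\begin{aligned}
\mathrm{Var}(h_{i^*})
&\overset{(a)}{=}\int_0^1\mathbb E\big\|B^\top H_{1-t}(u+BW_t)h\big\|^2\,dt\\
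&\overset{(b)}{\le}\int_0^1\frac{\kappa d}{\sqrt{1-t}}\;h^\top\mathbb E[H_{1-t}(u+BW_t)]\,h\,dt\\
&\overset{(c)}{=}2\kappa d\;h^\top\nabla^2G(u)\,h.
\end{aligned}
$$
Step (a) uses Itô's formula and the Itô isometry. Step (b) is (2). Step (c) follows by differentiating $G(u)=\mathbb E[G_{1-t}(u+BW_t)]$ twice in $u$. ∎

**Lemma 2 (Gaussian choice).** *The following hold whatever the rank of $B$.*

*(a) For all $u,h$ and every distribution $Q$,*
$$G(u+h)-G(u)\ge Q\cdot h-d\,\ell\big(\mathbf d_{\mathrm{KL}}(Q\|p(u))\big).$$

*(b) For every set $S$ of indices and every $t\ge0$,*
$$p(u+t\mathbf 1_S)(S)\ge\Phi\big(\Phi^{-1}(p(u)(S))+t/d\big).$$

*(c) Every distribution $Q$ with positive entries equals $p(u)$ for exactly one $u\perp\mathbf 1$, and this $u$ is continuous in $Q$.*

*Proof.* We begin with existence in (c). Jensen's inequality gives $G(u)\ge\max_iu_i$, so
$$G(u)-Q\cdot u\ge\big(\min_iQ_i\big)\big(\max_iu_i-\min_iu_i\big).\tag{3}$$
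The left side is unchanged when a constant is added to $u$. It thus has a minimizer $u\perp\mathbf 1$, at which $p(u)=Q$.

Next we show that, with $c=0.8d$ and $P=p(u)$,
$$G(u+h)-G(u)\ge c\ln\sum_iP_ie^{h_i/c}.\tag{4}$$
We may assume $u\perp\mathbf 1$. Suppose first that $B$ has rank $k$. Then $p$ has positive entries everywhere, and Lemma 1 shows that $\nabla^2G$ is positive definite on $\mathbf 1^\perp$.

Take $Q$ with positive entries, and let $P_t=(1-t)P+tQ$. There is a unique $u_t\perp\mathbf 1$ with $p(u_t)=P_t$, and it is smooth in $t$ by the inverse function theorem. Let
$$\Gamma(t)=P_t\cdot u_t-G(u_t),\qquad D(t)=\mathbf d_{\mathrm{KL}}(P_t\|P).$$
Since $\nabla^2G(u_t)\dot u_t=Q-P$, we have
$$\Gamma'=(Q-P)\cdot u_t,\qquad\Gamma''=(Q-P)\cdot\dot u_t=\dot u_t^\top\nabla^2G(u_t)\dot u_t,\qquad D''=\sum_i\frac{(Q_i-P_i)^2}{P_{t,i}}.$$
The entries of $Q-P$ sum to zero, so Cauchy–Schwarz and Lemma 1 give
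$$(\Gamma'')^2\le D''\,\mathrm{Var}_{P_t}(\dot u_t)\le cD''\,\Gamma''.$$
Thus $\Gamma''\le cD''$. As $D(0)=D'(0)=0$, integrating twice yields $\Gamma(1)\le\Gamma(0)+\Gamma'(0)+cD(1)$. That is,
$$\Gamma(1)\le Q\cdot u-G(u)+c\,\mathbf d_{\mathrm{KL}}(Q\|P).$$
Convexity of $G$ at the endpoint of the path gives $G(u+h)\ge Q\cdot(u+h)-\Gamma(1)$. Hence
$$G(u+h)-G(u)\ge Q\cdot h-c\,\mathbf d_{\mathrm{KL}}(Q\|P),$$
and the choice $Q_i\propto P_ie^{h_i/c}$ proves (4).

For general $B$, apply this to the matrix $[B,\ \epsilon I]$, whose rows are within distance $\sqrt{d^2+2\epsilon^2}$ of one another. As $\epsilon\to0$, both $G$ and $p$ converge pointwise, the latter because the maximizer is almost surely unique. So (4) holds in general.

By the Gibbs variational principle, (4) gives the first branch of (a). For the second branch, let
$$Y=\max_i(u_i+h_i+b_i\cdot z)-\max_i(u_i+b_i\cdot z).$$
This function of $z$ is continuous and piecewise affine with gradients $b_i-b_j$, so it is $d$-Lipschitz. Also $Y\ge h_{i^*}$, where $i^*\sim P$ attains the second maximum. For $\theta>0$, concentration gives
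$$\theta\,Q\cdot h-\mathbf d_{\mathrm{KL}}(Q\|P)\le\ln\mathbb E[e^{\theta h_{i^*}}]\le\ln\mathbb E[e^{\theta Y}]\le\theta\,\mathbb E[Y]+\theta^2d^2/2.$$
Since $\mathbb E[Y]=G(u+h)-G(u)$, dividing by $\theta$ and optimizing completes (a).

For (b), we may assume that $S$ and its complement are nonempty. The function
$$Y'=\max_{i\in S}(u_i+b_i\cdot z)-\max_{i\notin S}(u_i+b_i\cdot z)$$
is likewise $d$-Lipschitz, and $p(u+t\mathbf 1_S)(S)=\mathbb P(Y'\ge-t)$. Apply isoperimetry to $\{Y'\ge0\}$.

To finish (c), suppose $p(u)=p(u+h)=Q$. Both points minimize the left side of (3), so $G(u+h)-G(u)=Q\cdot h$. By (4) and the strict form of Jensen's inequality, $h$ is constant. Finally, (3) bounds the range of the solution by $G(0)/\min_iQ_i$. The solution map is thus locally bounded and has a closed graph, so it is continuous. ∎

The last fact is due to Sturmfels and Zelevinsky (1993). We include a short proof.

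**Lemma 3 (linkage).** *Let $X$ be a random $(n+1)\times n$ matrix with a density. Let $M_a$ be the maximum-weight perfect matching between the columns and the rows other than $a$. Almost surely, the columns can be identified with the edges of a tree on the rows, in such a way that $M_a$ assigns each other row the first edge on its path to $a$.*

*Proof.* Consider the polytope of nonnegative matrices with row sums $n$ and column sums $n+1$. As with any transportation polytope with integer margins, its vertices are integral and are supported on forests. Almost surely, the inner product with $X$ has a unique maximizer, which is a vertex.

By König's edge-coloring theorem, an integral point is a sum of $n+1$ matchings. Each matching covers every column and omits one row, and each row is omitted exactly once. Hence the maximizer is $\sum_aM_a$.

Its support is a forest on $2n+1$ nodes. Every entry is at most $n$, so every column has at least two neighbors. The support is therefore a spanning tree in which every column has exactly two neighbors. Regard each column as an edge joining its neighbors. Root the resulting tree at $a$. Working inward from the leaves, $M_a$ is forced to give each row the edge to its parent. ∎

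### A.2 Proofs for Section 3

*Proof of Theorem 1.* Let $m(s)$ be the outcome distribution when the optimizer receives $s+w$, averaged over $w$ and the internal randomness. Translation of a density is continuous in $L^1$, so $m$ is continuous.

Suppose the optimizer is harmless. Fix $c\in(-1,1)$ and a vector $e$, and let $r=c\mathbf 1+te$ for small $t>0$. Then
$$0\le(m(\eta r)-q)\cdot r=t\,(m(\eta r)-q)\cdot e.$$
Divide by $t$ and let $t\to0$. Since $e$ is arbitrary,
$$m(\eta c\mathbf 1)=q.\tag{5}$$
The case $c=0$ says that the optimizer is gapless.

Conversely, let $P$ and $P'$ be the choices of a penalized maximizer given $w$ and $\eta r+w$, with the same internal randomness. Adding their optimality inequalities gives
$$\eta\,(P'-P)\cdot f_r\ge0.\tag{6}$$
If the optimizer is gapless, then $\mathbb E[P\cdot f_r]=v_0$, and so $v\ge v_0$. ∎

### A.3 Proofs for Section 4

Given the candidates and placebos, let $u_\pi$ be the largest total score of the placebos among assignments that give $x_1$ a copy of $\pi$. If $\pi$ is not a candidate, let $u_\pi=-\infty$. The auction executes a maximizer of $u_\pi+f_{\hat r}(\pi)$, so $-u_\pi$ is the price of $\pi$.

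*Proof of Theorem 2(a).* Let $\tilde\pi$ be the output when $\hat r$ is replaced by $w$ and the candidates and placebos are unchanged. The $n$ bidders are then iid and independent of the candidates. Given the candidates, $\tau(1)$ is therefore uniform, so $\tilde\pi\sim P_0$. Adding the optimality inequalities for $\hat\pi$ and $\tilde\pi$, as in (6), gives $f_r(\hat\pi)\ge f_r(\tilde\pi)$. ∎

When analyzing the auction, we now merge policies that have the same outcome distribution. This changes neither $v_n$, $v_0$, $\sigma$, $d$, nor $P\cdot f_r$, and it cannot increase either divergence in Theorem 2. Since $w$ has a density and is independent of $u$, the maximizer of $u_\pi+f_w(\pi)$ is then almost surely unique. Let $\hat P$ be its distribution given the candidates and placebos.

For Gaussian error, we apply Lemma 2 with $b_\pi=\Sigma^{1/2}\mu_\pi$, restricted to the policies with finite $u_\pi$. Then $\hat P=p(u)$, and the auction's conditional value is $f_r\cdot p(u+\eta f_r)$.

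**Lemma 4 (prices).** *For every $g:\Pi\to\mathbb R$,*
$$\mathbb E[\hat P\cdot g]=P_0\cdot g,\qquad\mathrm{Var}(\hat P\cdot g)=\frac{2}{n+1}\mathrm{Var}_{P_0}(g).$$
*For Gaussian error, $v_n\to f_r\cdot p(u^*+\eta f_r)$, where $u^*\in\mathbb R^\Pi$ solves $p(u^*)=P_0$.*

*Proof.* The mean follows from Theorem 2(a). For the variance, assume $P_0\cdot g=0$, condition on the candidates, and write $g_i=g(\pi_i)$. Form an $(n+1)\times n$ score matrix from the placebos and two further independent copies of $w$, whose rows we call $a$ and $a'$. Let $i$ be the column that $a$ receives when $a'$ is omitted, and let $j$ be the column that $a'$ receives when $a$ is omitted. Given the placebos, $\pi_i$ and $\pi_j$ are independent draws from $\hat P$. So $\mathbb E[(\hat P\cdot g)^2]=\mathbb E[g_ig_j]$.

Add $\epsilon$ times an independent standard normal to every entry, so that Lemma 3 applies. Then $i$ and $j$ are the first and last edges of the path from $a$ to $a'$. Among the $n(n+1)$ directed paths of a tree with $n$ edges, each ordered pair of distinct edges arises in this way once, and each pair of equal edges arises twice. The rows are exchangeable, so
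$$\mathbb E[g_ig_j]=\frac{(\sum_lg_l)^2+\sum_lg_l^2}{n(n+1)}.$$
As $\epsilon\to0$, the policies $\pi_i$ and $\pi_j$ converge almost surely to their unperturbed values, which are unique. The identity thus holds at $\epsilon=0$. Averaging over the candidates gives the variance.

It follows that $\hat P\to P_0$ in probability. By Lemma 2(c), $u$ converges in probability to $u^*$, up to an additive constant. Bounded convergence gives the limit of $v_n$. ∎

*Proof of Theorem 2(b) and (c).* Write $f=f_r$. By convexity of $G$ and Lemma 2(a), every distribution $Q\ll\hat P$ satisfies
$$f\cdot p(u+\eta f)\ge\frac{G(u+\eta f)-G(u)}{\eta}\ge Q\cdot f-\frac d\eta\,\ell\big(\mathbf d_{\mathrm{KL}}(Q\|\hat P)\big).\tag{7}$$
The expectation of the left side is $v_n$.

For (b), let $L=P/P_0$ and $Z=\hat P\cdot L$. By Lemma 4, $Z$ has mean one and variance $2\chi^2(P\|P_0)/(n+1)$. Write $\hat PL$ for the entrywise product. Let $\tilde Q=\hat PL/Z$, or $\tilde Q=\hat P$ if $Z=0$, and set
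$$Q=\min\{Z,1\}\,\tilde Q+(1-\min\{Z,1\})\,\hat P.$$
Then $\|Q-\hat PL\|_1=|Z-1|$. Since $|f|\le1$ and $\mathbb E[\hat PL]=P$,
$$\mathbb E[Q\cdot f]\ge P\cdot f-\sqrt{\mathrm{Var}(Z)}.$$
Convexity of KL divergence gives
$$\mathbf d_{\mathrm{KL}}(Q\|\hat P)\le Z\,\mathbf d_{\mathrm{KL}}(\tilde Q\|\hat P)=\hat P\cdot(L\ln L)-Z\ln Z.$$
Since $\mathbb E[Z\ln Z]\ge0$, the expectation of this divergence is at most $\mathbf d_{\mathrm{KL}}(P\|P_0)$. The function $\ell$ is concave and increasing, so taking expectations in (7) proves (b).

For (c), let $t=\frac12\min\{1,\eta/d\}$ and $Q=\hat P\,(1+t(f-\hat P\cdot f))$. This is a distribution because $|f|\le1$. With $\hat\sigma^2=\mathrm{Var}_{\hat P}(f)$,
$$Q\cdot f=\hat P\cdot f+t\hat\sigma^2,\qquad\mathbf d_{\mathrm{KL}}(Q\|\hat P)\le\chi^2(Q\|\hat P)=t^2\hat\sigma^2.$$
Since $\ell(x)\le x$ and $td/\eta\le1/2$, the right side of (7) is at least $\hat P\cdot f+t\hat\sigma^2/2$. Finally, Lemma 4 gives
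$$\mathbb E[\hat\sigma^2]=\sigma^2-\mathrm{Var}(\hat P\cdot f)=\frac{n-1}{n+1}\sigma^2.\qquad∎$$

*Proof of Theorem 3.* For (a), let $F(x_1,\dots,x_n)$ be the optimizer's outcome distribution given the proxy $x_1$ and the placebos $x_2,\dots,x_n$. Let $\nu$ and $\nu'$ be the distributions of $w$ and $\eta r+w$. Each mixture $\nu_t=(1-t)\nu+t\nu'$ is an admissible error distribution. Treating the placebos as internal randomness, Theorem 1 gives
$$\int F\,d\nu_t^{\otimes n}=q\qquad\text{for all }t\in[0,1].$$
Let $F_j$ be the mean of $F$ when its arguments are independent, the $j$th has distribution $\nu'$, and the others have distribution $\nu$. Differentiating the polynomial identity at $t=0$ gives $\sum_jF_j=nq$. Every $F_j$ is nonnegative, and $F_1$ is the actual outcome distribution. Hence $F_1\le nq$.

The lower bound in (b) follows from Lemma 4 and Lemma 2(b), with $S=\{f_r=1\}$. In the two-outcome environment, $d=\sqrt2$. By (5), a harmless optimizer produces the first outcome with probability $v_0$ when the proxy has mean $(\eta/2,\eta/2)$. It therefore defines a test of level $v_0$. The mean $(\eta,0)$ is at distance $\eta/\sqrt2$, so by the Neyman–Pearson lemma the power there is at most $\Phi(\Phi^{-1}(v_0)+\eta/\sqrt2)$. This power is $v$. ∎

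### A.4 Proofs for Section 5

*Proof of Theorem 4.* For (a), we have
$$\mathbb I(r^*;\hat r)\le\mathbb E\big[\mathbf d_{\mathrm{KL}}(\mathcal N(\eta r^*,I)\|\mathcal N(0,I))\big]\le N\eta^2/2=K.$$
Since $\eta/d\ge\sqrt{K/N}$, the value bound follows from Theorem 2(c).

For (b) and (c), group the outcomes into $N/2$ pairs, and let the rewards be iid and uniform on $\{0,1\}$. One pair, chosen uniformly and independently of $r^*$, is attainable. There are three deterministic policies. A uniformly chosen one leads to the rare outcome of that pair, and the other two lead to the common outcome.

In (b), the common outcome is the better of the two, with ties broken uniformly. In (c), it is chosen uniformly and independently of $r^*$. In both cases, the three policies have equal prior value, so $P_0$ is uniform and $\mathbb E[\sigma^2]=\frac12\cdot\frac29=\frac19$. The identity of the attainable pair is independent of $(r^*,\hat r)$.

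Let $S_j\in\{-1,0,1\}$ be the difference between the true rewards in pair $j$. Define
$$\alpha_j=\mathbb E[S_j^2\mid\hat r],\qquad\beta_j=\mathbb E[S_j\mid\hat r],\qquad T_j=\mathbb E[\beta_j^2/\alpha_j],$$
with $0/0=0$. Given $S_j^2=1$, the sign $S_j$ is uniform, and given $\hat r$ as well, it has mean $\beta_j/\alpha_j$. The chain rule and Pinsker's inequality yield
$$\mathbb I(S_j;\hat r)\ge\mathbb I(S_j;\hat r\mid S_j^2)\ge T_j/2.$$
The $S_j$ are independent functions of $r^*$, so $\sum_j\mathbb I(S_j;\hat r)\le K$. The average of the $T_j$ is therefore at most $4K/N$.

For (b), let $y_j=\tanh(\lambda\Delta_j/2)$, where $\Delta_j$ is the difference between the proxy rewards in pair $j$, taken in the same order as $S_j$. Suppose pair $j$ is attainable. If $S_j=0$, the gain over the baseline is zero. Otherwise it is given by (1) with $y=S_jy_j$. The expected gain is thus at most
$$\mathbb E\Big[\frac49\beta_jy_j-\frac19\alpha_jy_j^2\Big]\le\frac49T_j,$$
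where we maximized the quadratic over $y_j$. Averaging over $j$ gives $\hat V_\lambda-V_0\le16K/(9N)\le2K/N$.

For (c), the environment is independent of $(r^*,\hat r)$. No optimizer can do better than choosing the attainable outcome with the higher conditional mean given $\hat r$. When pair $j$ is attainable, this gains
$$\frac12\mathbb E|\beta_j|\le\frac12\sqrt{\mathbb E[\alpha_j]\,T_j}=\sqrt{T_j/8}.$$
Averaging over $j$ and applying Jensen's inequality gives $\sqrt{K/(2N)}$. ∎

*Proof of Theorem 5.* Let $\delta=\epsilon\,\Phi(-\eta)/2$. There are $J$ outcomes with reward one and $J$ outcomes with reward zero. Each zero-reward outcome is produced with certainty by its own *bad* policy. There are also $\lceil\delta J\rceil$ *good* policies, each of which produces a uniformly random outcome of reward one. We let $J\to\infty$.

Every good policy has proxy score $\eta+\bar w$, where $\bar w\sim\mathcal N(0,1/J)$. Let $R$ be the number of bad policies with a higher score. Then $R/J\to\Phi(-\eta)$ in probability. A monotone optimizer gives each good policy probability at most $1/(R+1)$, so its value is at most
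$$\mathbb E\Big[\min\Big\{1,\frac{\lceil\delta J\rceil}{R+1}\Big\}\Big]\le\frac\epsilon2+o(1).$$

For the auction, merge the good policies and consider the limiting prices of Lemma 4. By symmetry and Lemma 2(c), all bad policies have the same price. Let $t_J$ be that price minus the price of the good policy. Let $Y_J$ be the largest error among the zero-reward outcomes, minus $\bar w$. The condition $p(u^*)=P_0$ gives
$$\mathbb P(Y_J\le t_J)\to\frac{\delta}{1+\delta}>0.$$
The maximum of $J$ independent standard normals differs from $\sqrt{2\ln J}$ by a term that tends to zero in probability, and hence so does $Y_J$. It follows that $\liminf_J(t_J-\sqrt{2\ln J})\ge0$. Therefore
$$v_\infty=\mathbb P(Y_J\le t_J+\eta)\to1.$$
Both claims hold for all sufficiently large $J$. ∎
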